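# One Model Adequacy Test Is Enough: Optimality of the Generalized $S$-Divergence Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model adequacy test combines two divergences into a third. Ghosh and Basu obtained the generalized $S$-divergence (GSD) family in this way and asked how far the construction can be repeated, since each round had seemed to improve the compromise between efficiency and robustness. We show that, by Lindsay's criteria, repetition gains nothing. Start from $S$-divergences with a common $\alpha$ and with $\lambda$ in a bounded interval symmetric about $-1/2$, and apply any finite sequence of tests, mixtures and reversals. The result is dominated by the GSD that a single test generates from the two endpoints of the interval. This GSD has the same influence function and estimation curvature, and its residual adjustment function is nowhere larger in absolute value. For divergences built by two or more tests alone, the domination is strict. The proof rests on a differential inequality that every test preserves. We also describe all limits of repeated tests. As in the original construction, the intermediate function of a test is not required to integrate to one.

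## 1 Introduction and Preliminaries

Minimum divergence estimators with the same influence function can react very differently to contaminated data. Lindsay (1994) traced the difference to the residual adjustment function (RAF) $K(\delta)$, which determines how a Pearson residual $\delta=g/f-1$ enters the estimating equation. The curvature $K''(0)$ governs the second order behaviour of the estimator at the model. The size of $|K(\delta)|$ away from zero governs its response to outliers $(\delta>0)$ and inliers $(\delta<0)$; see also Basu et al. (2011).

Model adequacy tests (MATs) are a systematic source of new divergences. The null hypothesis places the true density in a tube around the model, defined by a divergence $D_2$. The distance from the data to the tube is measured by a divergence $D_1$. The Lagrangian form of this problem gives

$$
(D_1\,\square_\tau D_2)(g,f)=\min_p\Big[\frac{D_1(g,p)}{\bar\tau}+\frac{D_2(p,f)}{\tau}\Big],\qquad \bar\tau=1-\tau,\quad 0<\tau<1. \tag{1}
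$$

The likelihood divergence (LD) and its adjoint, the Kullback–Leibler divergence (KLD), generate the generalized Kullback–Leibler (GKL) family (Park and Basu, 2003; Liu and Lindsay, 2009). Ghosh and Basu (2016) used adjoint pairs of the $S$-divergences $S_{(\alpha,\lambda)}$ of Ghosh et al. (2017) and found the GSD family

$$
Q_{(\alpha,\gamma,\tau)}=S_{(\alpha,\frac{\gamma}{1-\alpha})}\ \square_\tau\ S_{(\alpha,\frac{\alpha-1-\gamma}{1-\alpha})}. \tag{2}
$$

Its RAF, extended by continuity at exceptional parameter values, is

$$
K_{(\alpha,\gamma,\tau)}(\delta)=\frac{\big[\tau(1+\delta)^{1+\gamma}+\bar\tau\big]^{\frac{\alpha-\gamma}{1+\gamma}}-1}{\tau(\alpha-\gamma)}. \tag{3}
$$

The minimizer behind (2) is a power mean of $g$ and $f$, which generally does not integrate to one. Accordingly, $p$ in (1) ranges over all positive functions. Proposition 3.4 examines the effect of normalizing it.

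The best estimators in the simulations of Ghosh and Basu lay outside all earlier families. They concluded by asking how long the process can be continued. Behind this lies a practical question: do later generations contain better divergences? We answer it for every finite sequence of tests and for all limits of such sequences, when the starting divergences have a common $\alpha$ and a bounded range of $\lambda$.

With adjoint divergences, (1) is a form of the information radius (Sibson, 1969; Nielsen, 2021). The closest earlier work on its iteration is that of De Ponti (2019). He treated equal weights and showed, under additional assumptions, that the rescaled iterates converge to Matusita divergences, among them the squared Hellinger distance. Theorem 5.2(d) is a quantitative version of this phenomenon for unequal weights. Roy et al. (2026) obtained a Pareto frontier between asymptotic variance and breakdown point in a general class of minimum divergence estimators. Our comparison is of a different kind, since all competitors here have the same asymptotic variance at the model.

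The main contributions are the following.

- We find an infinite dimensional class of divergences, defined by a differential inequality, that is closed under MATs (Theorem 3.2).
- In this class, the divergence given by one test between the two extreme $S$-divergences has the pointwise smallest $|K|$ for its curvature (Theorem 4.1).
- It follows that the GSD family is a complete class, in this sense, for everything built from $S$-divergences with a common $\alpha$ by finitely many tests, mixtures and reversals (Theorem 4.2). If one starts from the LD and the KLD, the GKL family is already complete.
- For a bounded range of $\lambda$ containing $-1/2$, we describe all limits of repeated tests. They too are dominated by a single test (Theorem 5.2).
- For models with bounded scores, we translate the domination into statements about the estimators (Theorem 6.1).

## 2 Divergences from Repeated Model Adequacy Tests

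### 2.1 Generators and Profiles

Fix $\alpha\in[0,1)$ throughout. A *generator* is a function $\varphi\in C^\infty(0,\infty)$ with $\varphi''>0$, $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. For positive densities it defines the divergence

$$
D(g,f)=\frac1{1+\alpha}\int f^{1+\alpha}\,\varphi\big((g/f)^{1+\alpha}\big)\,d\mu .
$$

The integrand extends to zeros of $g$ or $f$ by taking limits. Put

$$
R(t)=t\varphi'(t)-\varphi(t),\qquad W(t)=\frac1{t\varphi''(t)}=\frac{1}{R'(t)}.
$$

For a model $\{f_\theta\}$ with score $u_\theta$, the estimating equation is

$$
\int K_D(g/f_\theta-1)\,f_\theta^{1+\alpha}u_\theta\,d\mu=0,\qquad K_D(\delta)=\frac{R\big((1+\delta)^{1+\alpha}\big)}{1+\alpha}. \tag{4}
$$

Since $K_D(0)=0$ and $K_D'(0)=1$, the influence function at the model depends on $\alpha$ alone.

We describe $D$ by its *profile*

$$
\sigma(v)=\frac{d}{dv}\log W(e^v)-\frac12,\qquad v\in\mathbb R,
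$$

which determines $\varphi$. Differentiating (4) gives

$$
K_D'(\delta)=\frac{(1+\delta)^\alpha}{W((1+\delta)^{1+\alpha})},\qquad \kappa_D:=K_D''(0)=-\frac{1-\alpha}{2}-(1+\alpha)\sigma(0). \tag{5}
$$

We call $\kappa_D$ the *curvature* of $D$.

Let $P_s$ be the divergence with constant profile $s$. Its generator $\varphi_s$ has $\varphi_s''(t)=t^{-3/2-s}$. These are exactly the $S$-divergences:

$$
S_{(\alpha,\lambda)}=P_s,\qquad s=-\frac{1-\alpha}{1+\alpha}\Big(\lambda+\frac12\Big).
$$

In particular, $P_0$ is the $S$-Hellinger distance. Equation (2) becomes

$$
Q_{(\alpha,\gamma,\tau)}=P_{-\Lambda}\,\square_\tau P_{\Lambda},\qquad \Lambda=\frac{2\gamma+1-\alpha}{2(1+\alpha)}. \tag{6}
$$

**Definition 2.1.** A divergence $E$ *dominates* $D$ if $\kappa_E=\kappa_D$ and the ratio $K_E'/K_D'$ is nondecreasing on $(-1,0]$ and nonincreasing on $[0,\infty)$.

The ratio equals one at $\delta=0$. Domination therefore gives $W_D\le W_E$, and by integration

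$$
|K_E(\delta)|\le |K_D(\delta)|\ \text{ for all }\delta>-1,\qquad E(g,f)\le D(g,f)\ \text{ for all }g,f. \tag{7}
$$

Thus $E$ downweights every outlier and every inlier at least as much as $D$ does. We call the domination *strict* if the first inequality in (7) is strict for every $\delta\ne0$.

### 2.2 Chains

Given divergences $D_1,\dots,D_m$ and positive weights $w_i$ with sum one, define the *chain*

$$
D(g,f)=\min_{p_1,\dots,p_{m-1}}\ \sum_{i=1}^m\frac{D_i(p_{i-1},p_i)}{w_i},\qquad p_0=g,\quad p_m=f. \tag{8}
$$

The operation $\square_\tau$ concatenates two chains and multiplies their weights by $\bar\tau$ and $\tau$, respectively. Hence a divergence built by $m-1$ tests, nested in any order, is a chain with $m$ links. Conversely, every such chain arises in this way.

**Lemma 2.2.** *The chain (8) has a generator. There are smooth increasing functions $v_i(v)$, with $v_i(0)=0$ and $\sum_i v_i=v$, such that*

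$$
W(e^v)=\sum_i w_ie^{v_1+\dots+v_{i-1}}W_i(e^{v_i}),\qquad
\pi_i:=\frac{dv_i}{dv}=\frac{w_ie^{v_1+\dots+v_{i-1}}W_i(e^{v_i})}{W(e^v)}. \tag{9}
$$

*In particular, $\sum_i\pi_i=1$ and $\pi_i(0)=w_i$. Evaluate the profile $\sigma_i$ of $D_i$ and its derivative at $v_i$, and put $x_i=\pi_i\sigma_i$. Then*

$$
\sigma=\sum_i\pi_i^2\sigma_i=\sum_i\pi_ix_i, \tag{10}
$$

$$
\sigma'=\sum_i\pi_i^3\sigma_i'+2\sum_i\pi_i(x_i-\sigma)^2+\sum_{i<j}\pi_i\pi_j(x_j-x_i). \tag{11}
$$

*Proof.* The minimization is pointwise. Put $y_i=p_i^{1+\alpha}$ and $t_i=y_{i-1}/y_i$. By homogeneity we may take $y_0=t$ and $y_m=1$. The objective $\sum_i y_i\varphi_i(y_{i-1}/y_i)/w_i$ is convex in $(y_1,\dots,y_{m-1})$, and its stationarity equations are

$$
\frac{\varphi_{i+1}'(t_{i+1})}{w_{i+1}}=\frac{R_i(t_i)}{w_i},\qquad 1\le i<m. \tag{12}
$$

The functions $\varphi_i'$ and $R_i$ have positive derivatives. The positive solutions of (12) therefore form a smooth curve through $(1,\dots,1)$, parametrized by $t_1$ in an open interval, along which every $t_i$ increases.

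At the right end of the interval some $t_i$ tends to infinity, since otherwise the curve could be continued. Likewise, some $t_i$ tends to zero at the left end. Thus $t=\prod_i t_i$ takes each positive value exactly once. By convexity the corresponding solution is a minimizer. The minimum $\varphi(t)$ is smooth, satisfies $\varphi(1)=0$, and has derivative $\varphi'(t)=\varphi_1'(t_1)/w_1$.

Write $v=\log t$ and $v_i=\log t_i$. Differentiating the last identity and (12) gives

$$
\frac{dv}{W}=\frac{dv_1}{w_1W_1},\qquad \frac{dv_{i+1}}{w_{i+1}W_{i+1}}=\frac{t_i\,dv_i}{w_iW_i}.
$$

Together with $\sum_i dv_i=dv$, these equations yield (9). In particular $W>0$ and $W(1)=1$, so $\varphi$ is a generator.

Let $c_i=\sum_{j<i}\pi_j+\pi_i/2$. The $i$th summand of $W$ in (9) has logarithmic derivative $c_i+x_i$. Since $\sum_i\pi_ic_i=1/2$, we obtain (10), and also

$$
\pi_i'=\pi_i\big(c_i-\tfrac12+x_i-\sigma\big).
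$$

Substitute this into $\sigma'=\sum_i\pi_i^3\sigma_i'+2\sum_ix_i\pi_i'$ and use $2c_i-1=\sum_{j<i}\pi_j-\sum_{j>i}\pi_j$. The result is (11). ∎

**Remark 2.1.** The quantity $\sigma W^2$ is the Schwarzian derivative of the convex conjugate of $\varphi$, and (10) is a form of the classical Schwarzian chain rule. The argument below rests on (11). Its second term is twice a variance, and its third is at most half of a Gini mean difference.

## 3 A Class of Divergences Closed under Model Adequacy Tests

Fix $a\le0\le b$ with $a<b$. For $q\in[0,1]$ write $\bar q=1-q$, and put

$$
\ell(q)=\bar q^{\,2}a+q^2b,\qquad z(q)=qb-\bar qa.
$$

Since $\ell'=2z>0$ on $(0,1)$, the map $\ell$ is a homeomorphism from $[0,1]$ onto $[a,b]$. Define $\Gamma$ on $[a,b]$ by

$$
\Gamma(\ell(q))=q\bar q\,z(2z+1).
$$

This function is Lipschitz. Indeed,

$$
\Gamma'(\ell(q))=\frac{(1-2q)(2z+1)}2+\frac{q\bar q\,(4z+1)(a+b)}{2z},
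$$

and $z\ge q\bar q(b-a)$. For a symmetric interval $[-\Lambda,\Lambda]$ we have $z=\Lambda$, so that

$$
\Gamma(s)=\frac{2\Lambda+1}{4\Lambda}\,(\Lambda^2-s^2). \tag{13}
$$

Let $\mathcal C_{a,b}$ be the class of divergences whose profiles satisfy

$$
a\le\sigma(v)\le b,\qquad \sigma'(v)\le\Gamma(\sigma(v))\qquad\text{for all }v\in\mathbb R. \tag{14}
$$

It contains $P_s$ for every $s\in[a,b]$.

Define $E_\tau=P_a\,\square_\tau P_b$ for $0<\tau<1$, and set $E_0=P_a$ and $E_1=P_b$. Lemma 2.2, with $q=\pi_2$, shows that the profile of $E_\tau$ satisfies

$$
\sigma'=\Gamma(\sigma),\qquad \sigma(0)=\ell(\tau). \tag{15}
$$

The single tests between the two extreme $S$-divergences thus attain equality in the differential inequality. The next lemma shows that longer chains cannot violate it.

**Lemma 3.1.** *Let $\pi_1,\dots,\pi_m$ be positive with sum one, and let $s_1,\dots,s_m\in[a,b]$. Put $x_i=\pi_is_i$ and $\sigma=\sum_i\pi_ix_i$. Then $\sigma\in[a,b]$ and*

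$$
2\sum_i\pi_i(x_i-\sigma)^2+\sum_{i<j}\pi_i\pi_j|x_j-x_i|\le\Gamma(\sigma). \tag{16}
$$

*The inequality is strict if $a<0<b$ and $m\ge3$.*

*Proof.* We have $\sigma\in[a,b]$ because $\sum_i\pi_i^2\le1$ and $a\le0\le b$. Write $\sigma=\ell(q)$, and put $L=\bar qa$ and $U=qb$. Then $\sigma=\bar qL+qU$ and $U-L=z$.

We first show that every $x_i$ lies in $[L,U]$. Suppose $x_k>U$. Since $x_k\le\pi_kb$, this forces $b>0$ and $\pi_k>q$. Consequently

$$
\sigma=\pi_kx_k+\sum_{i\ne k}\pi_i^2s_i>q^2b+(1-\pi_k)^2a\ge q^2b+\bar q^{\,2}a=\sigma,
$$

which is impossible. The case $x_k<L$ is symmetric.

If $z=0$, all the $x_i$ coincide and there is nothing more to prove. Otherwise, let $X$ take the value $x_i$ with probability $\pi_i$. The inequality $\mathrm E[(X-L)(U-X)]\ge0$ gives the familiar bound (Bhatia and Davis, 2000)

$$
\operatorname{Var}X\le(\sigma-L)(U-\sigma)=q\bar qz^2. \tag{17}
$$

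The distribution function $F$ of $X$ has average $(U-\sigma)/z=\bar q$ over $[L,U]$. By Jensen's inequality,

$$
\sum_{i<j}\pi_i\pi_j|x_j-x_i|=\int_L^UF(1-F)\le q\bar qz.
$$

Adding twice (17) to this proves (16).

Now suppose $a<0<b$ and $m\ge2$. Then $\sum_i\pi_i^2<1$, so $a<\sigma<b$ and $0<q<1$. Equality in (16) requires equality in (17). In that case $X$ takes only the values $L$ and $U$, with probabilities $\bar q$ and $q$. Any index with $x_i=U$ has $\pi_i\ge q$, so there is just one such index. The same holds for $L$. Hence $m=2$. ∎

**Theorem 3.2.** *Every chain whose links belong to $\mathcal C_{a,b}$ belongs to $\mathcal C_{a,b}$. In particular, this class is closed under $\square_\tau$ for every $\tau\in(0,1)$.*

*Proof.* If every link has a constant profile, the assertion follows from (10), (11) and Lemma 3.1.

In general, fix $v$, and consider the numbers $\pi_i,\sigma_i,\sigma_i'$ of Lemma 2.2 at this point. Write $\sigma_i=\ell(q_i)$. Form an auxiliary chain with links $E_{q_1},\dots,E_{q_m}$ and weights $\pi_1,\dots,\pi_m$, and let $\tilde\sigma$ be its profile.

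Apply (10) and (11) to the auxiliary chain at the origin. By (15), they are the formulas for the original chain at $v$, with $\Gamma(\sigma_i)$ in place of $\sigma_i'$. Since $\sigma_i'\le\Gamma(\sigma_i)$, we get

$$
\tilde\sigma(0)=\sigma(v),\qquad \tilde\sigma'(0)\ge\sigma'(v).
$$

The auxiliary chain is also a chain of at most $2m$ links, each equal to $P_a$ or $P_b$. By the first case, $\tilde\sigma(0)\in[a,b]$ and $\tilde\sigma'(0)\le\Gamma(\tilde\sigma(0))$. This proves (14) at $v$. ∎

Three other constructions of divergences are in common use:

- the *mixture* $\sum_ic_iD_i$, with $c_i>0$ and $\sum_ic_i=1$;
- the *reversal* $\check D(g,f)=D(f,g)$;
- for $\alpha=0$, the *blend* $\bar c^{\,-2}D(g,cg+\bar cf)$, with $0<c<1$ and $\bar c=1-c$.

The last one turns Pearson's chi-square into the blended weight chi-square of Lindsay (1994).

**Proposition 3.3.** *For every $\Lambda>0$, the class $\mathcal C_{-\Lambda,\Lambda}$ is closed under mixtures and reversal. If $\alpha=0$ and $\Lambda\ge3/2$, it is also closed under blending.*

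*Proof.* For a mixture put $\rho_i=c_i\varphi_i''/\varphi''$. Then

$$
\sigma=\sum_i\rho_i\sigma_i,\qquad \sigma'=\sum_i\rho_i\sigma_i'-\sum_i\rho_i(\sigma_i-\sigma)^2.
$$

Concavity of (13) gives (14).

The reversal has generator $t\varphi(1/t)$ and profile $-\sigma(-v)$. Since (13) is even, it also satisfies (14).

For a blend put $Y=ct+\bar c$ and $h=\bar c/Y\in(0,1)$. The new generator has second derivative $Y^{-3}\varphi''(t/Y)$. Evaluate $\sigma$ and $\sigma'$ at $\log(t/Y)$, and let $y=3/2-\sigma$. The new profile satisfies

$$
\tilde\sigma=h\sigma+\tfrac32(1-h)\in[-\Lambda,\Lambda],\qquad \tilde\sigma'=h^2\sigma'+h(1-h)y.
$$

With $k=(2\Lambda+1)/(4\Lambda)>1/2$, the inequality $\sigma'\le k(\Lambda^2-\sigma^2)$ gives

$$
\Gamma(\tilde\sigma)-\tilde\sigma'\ge k(1-h)\big(\Lambda^2-\tfrac94\big)+h(1-h)\big[k(\Lambda^2-\sigma^2+y^2)-y\big].
$$

The bracket is nonnegative when $y\le0$. When $y>0$ it is nonnegative because $\Lambda^2-\sigma^2+y^2\ge\frac94-\sigma^2+y^2=3y$. ∎

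If the intermediate functions in (8) must be probability densities, the minimum need not be an integral of the form considered so far. For $\alpha=0$ and finite support, however, its estimating equation still comes from the same class.

**Proposition 3.4.** *Let $\alpha=0$, let the support be finite, and let $g$ and $f_\theta$ be positive, with $f_\theta$ smooth in $\theta$. Let $D^\#$ be the minimum (8) over probability vectors, with links in $\mathcal C_{a,b}$. Suppose that at $(g,f_\theta)$ the minimum is attained at positive vectors. Then there are $c>0$ and $D\in\mathcal C_{a,b}$, both depending on $(g,\theta)$, such that*

$$
\nabla_\theta D^\#(g,f_\theta)=-c\sum_xK_D\big(g(x)/f_\theta(x)-1\big)\nabla_\theta f_\theta(x).
$$

*Proof.* In a direction $(\dot p_i)$ with $\dot p_0=\dot p_m=0$, the Hessian of the objective is a positive combination of the squares $(\dot p_{i-1}(x)/p_{i-1}(x)-\dot p_i(x)/p_i(x))^2$. It is therefore positive definite. The minimizer depends smoothly on $\theta$ locally, and

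$$
\nabla_\theta D^\#=-w_m^{-1}\sum_xR_m(t_m(x))\nabla_\theta f_\theta(x).
$$

The Lagrange multipliers add constants, independent of $x$, to the right sides of (12). Hold these constants fixed. As in Lemma 2.2, the solutions form a curve parametrized by $t=\prod_it_i\in(0,\infty)$.

The constants disappear on differentiation. So if $W$ is defined by the sum in (9), the formula for $\pi_i$ and the identities (10) and (11) still hold. Moreover, $R_m(t_m)/w_m$ has derivative $1/W(t)$ with respect to $t$.

The proof of Theorem 3.2 used only (10) and (11). Hence the generator with $\varphi''(t)=W(1)/(tW(t))$ defines a member $D$ of $\mathcal C_{a,b}$. Since $\sum_x\nabla_\theta f_\theta(x)=0$, the assertion follows with $c=1/W(1)$. ∎

## 4 Optimality of the Generalized $S$-Divergence Family

We can now compare an arbitrary member of $\mathcal C_{a,b}$ with the outcome of one test.

**Theorem 4.1.** *Let $D\in\mathcal C_{a,b}$, and let $\tau\in[0,1]$ be the unique solution of $\ell(\tau)=\sigma_D(0)$. Then $E_\tau$ dominates $D$.*

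*The domination is strict whenever $\sigma_D'(0)<\Gamma(\sigma_D(0))$. In particular, it is strict if $a<0<b$ and $D$ is built from $\{P_s:a\le s\le b\}$ by two or more tests.*

*Proof.* Write $E=E_\tau$. By (5) and (15), $\kappa_E=\kappa_D$.

Let $y=\sigma_D-\sigma_E$, and let $M$ be a Lipschitz constant for $\Gamma$. By (14) and (15), $y(0)=0$ and $y'\le M|y|$. Gronwall's inequality gives $y\le0$ on $[0,\infty)$. Applied to $-y(-v)$, it gives $y\ge0$ on $(-\infty,0]$. By (5),

$$
\frac{K_E'(\delta)}{K_D'(\delta)}=\exp\int_0^{(1+\alpha)\log(1+\delta)}y(v)\,dv.
$$

This ratio has the monotonicity required by Definition 2.1.

If $y'(0)<0$, the integral is negative for every $\delta\ne0$, and the domination is strict. A divergence built by two or more tests is a chain with at least three links. For such a chain of $S$-divergences, (11) and the strict case of Lemma 3.1 give $y'(0)<0$. ∎

For symmetric intervals, (6) identifies $E_\tau$ with a GSD. This gives the main result.

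**Theorem 4.2.** *Let $\alpha\in[0,1)$ and $\gamma>(\alpha-1)/2$. Let $D$ be obtained from the divergences*

$$
S_{(\alpha,\lambda)},\qquad \frac{\alpha-1-\gamma}{1-\alpha}\le\lambda\le\frac{\gamma}{1-\alpha},
$$

*by finitely many tests, mixtures and reversals, in any order. If $\alpha=0$ and $\gamma\ge1$, blends are also allowed.*

*Then $\alpha-1-\gamma\le\kappa_D\le\gamma$, and $D$ is dominated by*

$$
Q_{(\alpha,\gamma,\tau)},\qquad \tau=\frac{\gamma-\kappa_D}{2\gamma+1-\alpha}.
$$

*In particular, $|K_D(\delta)|\ge|K_{(\alpha,\gamma,\tau)}(\delta)|$ for every $\delta>-1$.*

*Proof.* The starting divergences are the $P_s$ with $|s|\le\Lambda$, where $\Lambda$ is given by (6). Theorem 3.2 and Proposition 3.3 show that $D\in\mathcal C_{-\Lambda,\Lambda}$. Here $\ell(\tau)=\Lambda(2\tau-1)$, so (5) turns the equation $\ell(\tau)=\sigma_D(0)$ into $\kappa_D=\gamma-\tau(2\gamma+1-\alpha)$. Theorem 4.1 completes the proof. ∎

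Any finite construction involves only finitely many values of $\lambda$, so it is covered by some $\gamma$. The bound cannot be improved, since $Q_{(\alpha,\gamma,\tau)}$ is itself among the competitors.

**Corollary 4.3.**

*(a) Every divergence built from the LD and the KLD by finitely many tests, mixtures and reversals is dominated by the GKL divergence with $\tau=-\kappa_D$.*

*(b) In the setting of Theorem 4.2, $K_D$ is unbounded above if $\gamma\le\alpha$ or $\kappa_D=\gamma$. Otherwise the following sharp bound holds:*

$$
\sup_{\delta}K_D(\delta)\ge\frac{2\gamma+1-\alpha}{(\gamma-\kappa_D)(\gamma-\alpha)}.
$$

*(c) If $\gamma<(\alpha-1)/2$ and $0<\tau<1$, then $Q_{(\alpha,\gamma,\tau)}$ is strictly dominated by $Q_{(\alpha,\alpha-1-\gamma,\bar\tau)}$.*

*(d) Among GSDs with the same $\alpha$, the same curvature and $\gamma>(\alpha-1)/2$, a larger $\gamma$ strictly dominates a smaller one.*

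*Proof.* For (a), take $\alpha=\gamma=0$. For (b), let $\delta\to\infty$ in (3).

In (c), the two chains have the same weighted links in opposite orders, so they have the same $\sigma(0)$. For the first chain the last sum in (11) is negative. Hence $\sigma'(0)<\Gamma(\sigma(0))$, and Theorem 4.1 applies.

For (d), note that (13) is strictly increasing in $\Lambda\ge|s|$ for fixed $s$, and apply Theorem 4.1 with the larger $\Lambda$. ∎

In this ordering, then, the gain from the GKL family to the GSD family at $\alpha=0$ comes from widening the range of $\lambda$. No repetition of the test could have produced it from the LD and the KLD. Parts (c) and (d) agree with the simulations of Ghosh and Basu (2016), whose preferred values of $\gamma$ were the largest ones examined.

**Remark 4.1.** The starting divergences need not be $S$-divergences. By (13), any divergence for which $\sigma$ and $\sigma'$ are bounded belongs to $\mathcal C_{-\Lambda,\Lambda}$ for all large $\Lambda$. The conclusion of Theorem 4.2 holds for everything generated from members of that class.

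## 5 The Limits of Repeated Model Adequacy Tests

We next ask what infinitely many tests can produce. Let $\mathcal H_0=\{P_s:a\le s\le b\}$. Form $\mathcal H_{n+1}$ by adding to $\mathcal H_n$ all $D_1\square_\tau D_2$ with $D_1,D_2\in\mathcal H_n$. Thus $\mathcal H_n$ consists of the chains with at most $2^n$ links from $\mathcal H_0$.

We identify divergences with their generators, and let $\overline{\mathcal H}$ be the set of pointwise limits on $(0,\infty)$ of sequences in $\bigcup_n\mathcal H_n$. Write

$$
\|\varphi\|_V=\sup_{|\log t|\le V}|\varphi(t)|.
$$

Constants $C$ in this section depend only on $a$, $b$ and $V$.

**Lemma 5.1.** *Let $\varphi$ and $\tilde\varphi$ generate chains with the same weights $w_i$ and with links $P_{s_i}$ and $P_{\tilde s_i}$ from $\mathcal H_0$. Then*

$$
\|\varphi-\tilde\varphi\|_V\le C\sum_iw_i^2|s_i-\tilde s_i|.
$$

*For a fixed number of links, the generator is continuous in $(w_i,s_i)_i$ with respect to $\|\cdot\|_V$. This remains true on the closed simplex of weights, if links of weight zero are omitted.*

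*Proof.* All the $v_i$ have the sign of $v$. The $i$th summand in (9) therefore lies between $w_ie^{-c|v|}$ and $w_ie^{c|v|}$, where $c=1+\max(|a|,b)$. Hence $\pi_i\le Cw_i$ and $|v_i|\le Cw_i$ for $|v|\le V$.

Integrating $\varphi_s''(t)=t^{-3/2-s}$ twice gives

$$
|\varphi_s(e^{v_i})-\varphi_{\tilde s}(e^{v_i})|\le C|s-\tilde s|\,|v_i|^3.
$$

Insert the minimizer for $\varphi(t)$ into the objective for $\tilde\varphi(t)$. This bounds $\tilde\varphi-\varphi$ as claimed. Interchanging the two chains gives the opposite bound.

For the continuity, regard (9) as a system of differential equations for $(v_i)$, starting at zero. Its right side is bounded, and is smooth in $(v_i,w_i,s_i)_i$ on the closed simplex. A link of weight zero has $v_i\equiv0$ and drops out. Continuous dependence on parameters gives the continuity of $W$, and hence of $\varphi$. ∎

A *marked system* $\mathcal I$ is a finite or countable family of disjoint open intervals $I_j\subset(0,1)$, listed by nonincreasing length, with marks $s_j\in[a,b]$. The empty family is allowed. Gnedin (1997) used open subsets of the unit interval in a similar way to describe limits of ordered partitions.

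The $m$th truncation $\varphi_{\mathcal I,m}$ is the chain obtained by reading $(0,1)$ from left to right. Each $I_j$ with $j\le m$ contributes the link $P_{s_j}$, and each remaining gap contributes the link $P_0$. The weights are the lengths of these intervals and gaps.

**Theorem 5.2.**

*(a) For each marked system, the truncations converge locally uniformly to a function $\varphi_{\mathcal I}$. The set $\overline{\mathcal H}$ consists exactly of these functions.*

*(b) For $n\ge1$, every $\varphi\in\overline{\mathcal H}$ is within $C2^{-n}$ of $\mathcal H_n$ in $\|\cdot\|_V$.*

*(c) Every $\varphi\in\overline{\mathcal H}$ is of class $C^3$, has a Lipschitz profile, and is dominated by the $E_\tau$ with the same curvature.*

*(d) Let $a=-b$ and $D_0\in\mathcal H_0$. Repeat the construction of Ghosh and Basu by setting $D_n=D_{n-1}\square_{\tau_n}\check D_{n-1}$. Then*

$$
\|\varphi_{D_n}-\varphi_0\|_V\le C\prod_{j=1}^n(1-2\tau_j\bar\tau_j).
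$$

*In particular, the generators converge to that of the $S$-Hellinger distance whenever $\sum_j\tau_j\bar\tau_j=\infty$.*

*Proof.* By (10), a chain of copies of $P_0$ equals $P_0$. Adjacent $P_0$ links can therefore be merged or split freely. For $m'>m$, Lemma 5.1 gives

$$
\|\varphi_{\mathcal I,m'}-\varphi_{\mathcal I,m}\|_V\le C\sum_{j>m}|I_j|^2\le\frac C{m+1}. \tag{18}
$$

Thus $\varphi_{\mathcal I}$ exists and belongs to $\overline{\mathcal H}$.

Conversely, suppose a sequence of chains converges pointwise to $\varphi$. Represent the $n$th chain by a finite marked system $\mathcal I_n$, padded with empty intervals. By a diagonal argument, pass to a subsequence along which the endpoints and the mark of the $j$th interval converge for every $j$. We may also assume that the left-to-right order of any fixed finite set of intervals is eventually constant.

The nonempty limiting intervals form a marked system $\mathcal I$. By Lemma 5.1, $\varphi_{\mathcal I_n,m}\to\varphi_{\mathcal I,m}$ for each $m$. Since (18) is uniform in the system, $\varphi=\varphi_{\mathcal I}$. This proves (a).

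The $m$th truncation has at most $2m+1$ links. Taking $m=2^{n-1}-1$ in (18) proves (b).

For (c), equations (10) and (11) show that the profiles of the approximating chains are uniformly bounded and uniformly Lipschitz. A subsequence of them converges locally uniformly. The generators then converge locally in $C^3$, and the corresponding parameters $\tau$ converge. The inequalities between $\sigma_D$ and $\sigma_{E_\tau}$ in the proof of Theorem 4.1 pass to the limit.

For (d), reversal of a chain reverses the order of its links and replaces $P_s$ by $P_{-s}$. Each step therefore multiplies $\sum_iw_i^2$ by $\tau_j^2+\bar\tau_j^2=1-2\tau_j\bar\tau_j$. Apply Lemma 5.1 with every $\tilde s_i=0$. ∎

## 6 Application to Robust Parametric Estimation

We now show what domination means for the estimators. Assume the following.

- (A1) The densities $f_\theta$ are positive, and $f_{\theta_0}$ is bounded.
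- (A2) Near $\theta_0$, the derivatives of $\log f_\theta(x)$ in $\theta$ of orders one to three are continuous in $\theta$ and bounded uniformly in $(\theta,x)$.
- (A3) The matrix $J=\int u_{\theta_0}u_{\theta_0}^Tf_{\theta_0}^{1+\alpha}\,d\mu$ is nonsingular.

These conditions cover smooth regular multinomial models with positive cells, as well as the Student location-scale and logistic location families. Put $\xi=\int u_{\theta_0}f_{\theta_0}^{1+\alpha}\,d\mu$. This vector is zero when $\alpha=0$, and also in location families. Let $T_D(g)$ denote the root of (4) near $\theta_0$, whose existence is shown in the proof below.

**Theorem 6.1.** *Assume (A1)–(A3). Let $D\in\mathcal C_{a,b}\cup\overline{\mathcal H}$, and let $E=E_\tau$ be the divergence that dominates it.*

*(a) If the support is finite and $r_n$ is the vector of relative frequencies of a random sample of size $n$ from $f_{\theta_0}$, then*

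$$
T_D(r_n)-T_E(r_n)=O_P(n^{-3/2}).
$$

*(b) Fix $\delta>-1$. For a set $B$ with probability $\eta$ under $f_{\theta_0}$, let $g=f_{\theta_0}(1+\delta 1_B)/(1+\delta\eta)$. Uniformly in $B$, as $\eta\to0$,*

$$
T_D(g)-\theta_0=J^{-1}\Big[K_D(\delta)\int_Bu_{\theta_0}f_{\theta_0}^{1+\alpha}\,d\mu-\delta\eta\,\xi\Big]+O(\eta^2).
$$

*If $\xi=0$ and $\delta\neq0$, the leading bias of $T_E$ is therefore that of $T_D$ multiplied by $K_E(\delta)/K_D(\delta)\in(0,1]$. The factor is less than one when the domination is strict.*

*Proof.* Let $\Psi_D(\theta)$ be the left side of (4). Suppose $g/f_{\theta_0}$ takes values in a fixed compact subset of $(0,\infty)$, and let $\epsilon=\int|g-f_{\theta_0}|\,d\mu$.

By (A1) and (A2), $\Psi_D$ has uniformly bounded second derivatives near $\theta_0$. Since $K_D(0)=0$ and $K_D'(0)=1$,

$$
\Psi_D(\theta_0)=O(\epsilon),\qquad \nabla\Psi_D(\theta_0)=-J+O(\epsilon).
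$$

For small $\epsilon$, the map $\theta\mapsto\theta+J^{-1}\Psi_D(\theta)$ is thus a contraction of a fixed small ball about $\theta_0$. Its unique fixed point satisfies

$$
T_D(g)-\theta_0=J^{-1}\Psi_D(\theta_0)+O(\epsilon^2). \tag{19}
$$

In (a), the Pearson residuals at $T_D(r_n)$ are $O_P(n^{-1/2})$. The two RAFs agree to second order at zero and have locally Lipschitz second derivatives. Hence $\Psi_E(T_D(r_n))=O_P(n^{-3/2})$. The contraction property for $\Psi_E$ gives the assertion.

In (b), $\epsilon=O(\eta)$. The residual at $\theta_0$ is $\delta+O(\eta)$ on $B$ and $-\delta\eta+O(\eta^2)$ elsewhere. Substitute these values into (19), and use (7). ∎

The classical influence function replaces $K_D(\delta)$ by $\delta$ in part (b), so it cannot detect this difference between the two estimators.

## 7 Numerical Illustrations

Take $\alpha=0$ and curvature $-1/2$, and write $t=1+\delta$. Let $G$ be the GKL divergence with $\tau=1/2$, which is self-adjoint. For the second generation $G\,\square_{1/2}G$, equation (12) reads $(1+t_1)(1+t_2)=4t_2$ and can be solved explicitly. Table 1 compares the resulting RAFs.

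**Table 1.** Values of $K(\delta)$ for five divergences with curvature $-1/2$.

| Divergence | $K$ | $t=0.1$ | $t=10$ | $t=100$ |
|---|---|---|---|---|
| $G$ (one test) | $2\log\frac{1+t}{2}$ | $-1.20$ | $3.41$ | $7.84$ |
| $G\,\square_{1/2}G$ | $4\log\frac{7+t+\sqrt{t^2+14t+1}}{12}$ | $-1.31$ | $3.99$ | $11.52$ |
| Hellinger (limit of the iteration) | $2(\sqrt t-1)$ | $-1.37$ | $4.32$ | $18.00$ |
| Equal mixture of LD and KLD | $\frac12(t-1+\log t)$ | $-1.60$ | $5.65$ | $51.80$ |
| $Q_{(0,1,1/2)}$ | $2-2\sqrt{2/(1+t^2)}$ | $-0.81$ | $1.72$ | $1.97$ |

The first four rows come from the LD and the KLD. Among them the single test has the smallest response to both inliers and outliers, as Corollary 4.3(a) requires. The last row is also a single test, between the Pearson and Neyman chi-squares. Its improvement over $G$ illustrates Corollary 4.3(d).

## 8 Concluding Remarks

For a common $\alpha$ and a bounded symmetric range of $\lambda$, one model adequacy test attains the smallest residual adjustment available at each curvature. Further tests, mixtures and reversals cannot improve on it, and neither can limits of repeated tests. Within this construction and by these criteria, the search for better divergences ends with the GSD family.

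The comparison has limits. It does not order finite sample mean squared errors, or maximum biases at a fixed level of contamination. It also leaves the choice of $\gamma$ open: at a given curvature a larger $\gamma$ always dominates, and in multinomial models the resulting change in the estimator is only of order $n^{-3/2}$. Tests that combine different values of $\alpha$, and normalized tests with $\alpha>0$, lose the homogeneity used in Lemma 2.2 and are not covered here.
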